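# Polynomial-time posterior sampling for linear inverse problems up to the dynamical threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior samplers for linear inverse problems are often known to be consistent, but their running time is poorly understood beyond log-concave settings. We study the benchmark problem of a signal with i.i.d. bounded coordinates, observed through a proportional number of noisy Gaussian measurements. Statistical physics predicts that local Markov chains can sample this posterior at every noise level above an explicit *dynamical threshold*. We prove this prediction, for every such prior and every sampling ratio. Annealed coordinate-wise denoising, followed by one resampling step, achieves vanishing total-variation error in polynomial time. The guarantee includes noise levels at which the diffusion path of the posterior crosses a first-order phase transition, where existing analyses based on stochastic localization break down. The proof applies the cavity method to the slow modes of the Markov chain and needs no global functional inequality.

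**Keywords:** linear inverse problems; posterior sampling; diffusion priors; simulated annealing; cavity method

## 1 Introduction

A diffusion model gives access to a prior through its Gaussian denoisers. Using it in an inverse problem requires turning these denoisers into a sampler for the posterior. This paper concerns the cost of that step.

### 1.1 Motivation: how long must a posterior sampler run?

Consider the measurement model
$$Y=AX_0+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n).\tag{1}$$
Jiao, Li, Cai, Chen and Li (2026) proved that a DDIM-type sampler for (1) converges to the posterior as its discretization is refined. They asked for a rate, and for its dependence on the noise and the operator. Under standard cryptographic assumptions, no polynomial rate holds for all priors (Gupta et al., 2024). The task is therefore to find where such a rate is possible.

This is difficult even for an i.i.d. prior, whose scores are explicit, and a Gaussian matrix $A$. There are two main strategies. The first follows the reverse diffusion of the posterior, which requires estimating $X_0$ from $Y$ and a noisy copy of $X_0$. The second lets a local Markov chain equilibrate along an annealing path. The highly stochastic updates of Jiao et al. are of the second kind.

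Statistical physics predicts that local chains work down to a noise level $\sigma_{\rm dyn}$, where the posterior shatters into clusters (Krzakala et al., 2012; Zdeborová and Krzakala, 2016). The first strategy can fail earlier, because its auxiliary estimation problem undergoes a phase transition (Ghio et al., 2024). Rigorous analyses of the second strategy have largely used the same diffusion path as a proof device, and so they meet the same obstacle.

### 1.2 An overview of our contributions

We give an analysis that avoids the diffusion path.

- **Sampling.** For every $\sigma>\sigma_{\rm dyn}$, annealed Gibbs sampling with importance resampling has vanishing total-variation error after polynomially many steps (Theorem 1).
- **Relaxation.** Suppose state evolution has a unique fixed point, which is stable. Then a Gibbs chain started at the true signal forgets it in polynomial time: the mean of the chain comes within $O(1)$ of the posterior mean in Euclidean norm (Theorem 2).
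- **Separation.** For sparse binary priors, the diffusion path has a phase transition at noise levels that are arbitrarily large multiples of $\sigma_{\rm dyn}$ (Proposition 1).

We do not prove a matching lower bound below $\sigma_{\rm dyn}$.

### 1.3 Related work

Polynomial-time posterior samplers are known for log-concave priors (Xun, Gupta and Price, 2025), and when a transformation makes the posterior log-concave (Bruna and Han, 2024; Montanari and Wu, 2024). Sparse signals have also been studied in the regime where measurements suffice for recovery (Kumar et al., 2026; Lee, Xu and Chi, 2026).

El Alaoui, Montanari and Sellke (2022) combined stochastic localization with approximate message passing (AMP). Montanari and Wu (2023) and Cui, Yu and Liu (2024) applied this approach to linear models at low noise, in metrics weaker than total variation. For spherical spin glasses, Huang, Montanari and Pham (2024) and Huang, Mohanty, Rajaraman and Wu (2025) obtained total-variation guarantees. Those stop at a localization threshold short of the dynamical one. Fan et al. (2025) related Langevin dynamics in the linear model to the static fixed-point equation, under a convergence assumption. We know of no earlier polynomial-time sampler that reaches the dynamical threshold of (1) for general priors.

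Several ingredients are borrowed. The algorithm is annealed importance sampling (Neal, 2001), run along the noise-adding path of Xun et al. Its analysis is related to the action bounds of Guo, Tao and Chen (2025). The resolvent method goes back to Kipnis and Varadhan (1986), and the rigorous cavity method is developed in Talagrand (2011). Liu et al. (2024) showed that local stationarity can be useful without mixing. The new step here is a cavity argument for the resolvent, whose errors are controlled by a derivative of the quantity being estimated.

## 2 Preliminaries

**Model.** Fix $\alpha>0$ and a probability measure $p$ on $[-1,1]$. Any bounded prior has this form after rescaling. In (1), let $X_0\sim p^{\otimes d}$, let $n=\lfloor\alpha d\rfloor$, and let $A$ have i.i.d. $\mathcal N(0,1/d)$ entries, with $X_0,A,\varepsilon$ independent. We write $\pi$ for the posterior given $(A,Y)$, and $\pi(g)$ for the integral of $g$. Bayes' rule gives
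$$\mathbb E\,\pi(g)=\mathbb E\,g(X_0)\tag{2}$$
for every $g$ determined by $(A,Y)$. The symbol $|\cdot|$ denotes a Euclidean or Hilbert–Schmidt norm. Implicit constants do not depend on $d$, which is assumed large.

**Scalar denoiser.** Let $\mu(h,s)$ be the mean of the law
$$p_{h,s}(\mathrm dt)\propto e^{ht-st^2/2}p(\mathrm dt).\tag{3}$$
For $X\sim p$ and $h=sX+\mathcal N(0,s)$, this law is the posterior of $X$. Set $\mathsf{mmse}(s)=\mathbb E(X-\mu(h,s))^2$. Then
$$\mathsf{mmse}(s)=\mathbb E\,\partial_h\mu,\qquad \mathsf{mmse}'(s)=-\mathbb E(\partial_h\mu)^2$$
(Guo, Wu, Shamai and Verdú, 2011). Since $p$ has bounded support, each derivative of $\mu$ is bounded.

**The dynamical threshold.** The fixed points of AMP's state evolution are the solutions of
$$s=\frac{\alpha}{\sigma^2+\mathsf{mmse}(s)}.\tag{4}$$
Call the precision $\beta=\sigma^{-2}$ *regular* if (4) has exactly one solution $s_*$, and
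$$\varrho:=s_*^2\,|\mathsf{mmse}'(s_*)|/\alpha<1.$$
We count $\beta=0$ as regular, with $s_*=0$. Define
$$\sigma_{\rm dyn}^2:=\sup\Big(\{0\}\cup\Big\{\frac\alpha s-\mathsf{mmse}(s):\ s^2|\mathsf{mmse}'(s)|\ge\alpha\Big\}\Big).\tag{5}$$
The function $\alpha/s-\mathsf{mmse}(s)$ runs from $\infty$ to $0$, and its derivative is negative wherever it exceeds $\sigma_{\rm dyn}^2$. Hence $\sigma^{-2}$ is regular for every $\sigma>\sigma_{\rm dyn}$.

**Gibbs updates.** Let $P^\circ$ resample a uniformly chosen coordinate from its conditional law under $\pi$. That law has the form (3), so each update is a one-dimensional denoising step. Put
$$P=\tfrac12(I+P^\circ),\qquad R_T=\big(I+T(I-P)\big)^{-1}.$$
The kernel $R_T$ runs $P$ for a geometric number of steps with mean $T$. Both kernels are self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$.

## 3 Main results

### 3.1 Motivation: only the slow part of the signal matters

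Suppose the measurements are revealed gradually. Each increment multiplies the posterior by approximately $1+\langle\mathrm dW,A(x-\pi(x))\rangle$, where $\mathrm dW$ is fresh Gaussian noise. A local chain tracks this change within any region that it can explore. What it cannot do is move mass between such regions.

To first order, the mass of a region changes only through the difference between its mean and $\pi(x)$. It therefore suffices to show that the regions explored in polynomial time all have nearly the same mean. We will show that the mean of each region obeys (4). Uniqueness and stability of the solution then force the means to agree.

### 3.2 Algorithm: annealed coordinate-wise denoising

**Algorithm 1.** The inputs are $A$, $Y$, $\sigma$ and an exponent $C_0\ge5$.

1. Draw $\ell$ uniformly from $\{0,\dots,\lceil\log_2d\rceil\}$. Set $M=2^\ell\lceil d^{C_0}\rceil$, $J=Md^9$ and $\Delta=1/(\sigma^2J)$.
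2. Draw a standard Brownian bridge $W$ in $\mathbb R^n$ on $[0,\sigma^{-2}]$. Set $L_k=k\Delta Y+W_{k\Delta}$, and define
$$H_k(x)=\langle L_{k+1}-L_k,Ax\rangle-\tfrac\Delta2|Ax|^2,\qquad \pi_{k,j}\propto\exp\Big(\sum_{l<k}H_l+\frac jMH_k\Big)p^{\otimes d}.$$
Let $P_{k,j}$ be the lazy Gibbs kernel of $\pi_{k,j}$.
3. Run $d$ independent chains, each started from $p^{\otimes d}$ with weight $1$. For $k=0,\dots,J-1$ and $j=1,\dots,M$, multiply the weight by $e^{H_k(x)/M}$ at the current state $x$, and then apply $P_{k,j}$.
4. Select a chain with probability proportional to its weight, and output its final state $\widehat X$.

The sequence $L_k$ has the law of $k\Delta AX_0$ plus a Brownian motion at time $k\Delta$. Thus $\pi_k:=\pi_{k,0}$ is the posterior of (1) at precision $k\Delta$, and $\pi_J=\pi$.

### 3.3 Theoretical guarantees: polynomial-time posterior correctness

**Theorem 1.** *Fix $p$, $\alpha$ and $\sigma>\sigma_{\rm dyn}$. For a sufficiently large constant $C_0$, Algorithm 1 uses $d^{O(1)}$ arithmetic operations and draws from laws of the form (3), and*
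$$\mathbb E\,\mathsf{TV}\big(p_{\widehat X\mid A,Y},\,p_{X_0\mid A,Y}\big)\lesssim(\log d)^{-1/2}.$$

The prior may be discrete or multimodal, and $\alpha$ may be arbitrarily small. If $\sigma_{\rm dyn}=0$, every positive noise level is covered. If each scalar draw has total-variation error at most $\delta$, coupling shows that the bound grows by at most $\delta$ times the number of draws.

The main ingredient is the following relaxation estimate. It needs regularity only at the precision under study.

**Theorem 2.** *Let $\mathcal I\subset[0,\infty)$ be a compact set of regular precisions, and write $\tilde x=x-\pi(x)$. There are constants $C,C_0$ such that, for all $\beta\in\mathcal I$ and all integers $T\ge d^{C_0}$,*
$$\mathbb E\big|(P^Tx)(X_0)-\mathbb E[X_0\mid A,Y]\big|^2\le\mathbb E\,\pi\langle\tilde x,R_T\tilde x\rangle\le C.$$

These quantities are not normalized by the dimension. For a nondegenerate prior, they are of order $d$ at time zero. Theorems 1 and 2 are proved in Appendices A and B.

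## 4 An example: sparse binary signals

Along the diffusion path, one also observes $X_0$ in isotropic Gaussian noise of precision $t$. Equation (4) becomes
$$s=t+\frac{\alpha}{\sigma^2+\mathsf{mmse}(s)}.\tag{6}$$
Multiple solutions of (6) mark the first-order transition that obstructs AMP-based diffusion samplers (Ghio et al., 2024).

**Proposition 1.** *Fix $b>a>0$. Let $p=\mathrm{Bernoulli}(\rho)$, $\alpha=2a\rho\log(1/\rho)$ and $\sigma^2=b\rho$. For all sufficiently small $\rho$, we have $\sigma>\sigma_{\rm dyn}$, yet (6) has at least three solutions for an interval of positive $t$.*

*Proof.* Put $l=\log(1/\rho)$ and $s_\pm=2(1\pm\epsilon)l$, for a small fixed $\epsilon>0$. For $s\le s_-$, the bound $\mu\le(\rho e^{h-s/2}/(1-\rho))^\epsilon$ gives
$$|\mathsf{mmse}'(s)|\le\mathbb E\mu^2=\rho\,\mathbb E[\mu\mid X=1]\le2\rho^{1+\epsilon^3}.$$
So only $s>s_-$ contributes to (5), and $\sigma_{\rm dyn}^2\le a\rho/(1-\epsilon)<\sigma^2$. The same bound gives $\mathsf{mmse}(s_-)=\rho-\mathbb E\mu^2=(1-o(1))\rho$. Thresholding $h/\sqrt{s_+}$ at $\sqrt{(2+\epsilon)l}$ gives $\mathsf{mmse}(s_+)=o(\rho)$.

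For $g(s)=s-\alpha/(\sigma^2+\mathsf{mmse}(s))$, it follows that
$$\frac{g(s_-)}{2l}\to1-\epsilon-\frac a{b+1},\qquad\frac{g(s_+)}{2l}\to1+\epsilon-\frac ab.$$
For small $\epsilon$ and $\rho$, we get $g(0)<0<g(s_+)<g(s_-)$. Since $g(s)\to\infty$, every level between $g(s_+)$ and $g(s_-)$ is attained at least three times. ∎

## 5 Discussion

A phase transition along the diffusion path need not prevent efficient posterior sampling. For i.i.d. priors and Gaussian measurements, annealing works at every noise level above the dynamical threshold.

Several questions remain. Failure just below $\sigma_{\rm dyn}$ is predicted but is not proved here. Regular precisions can reappear at lower noise. Theorem 2 covers them, but Theorem 1 does not, because the annealing path leaves the regular set. Our error bound decays only logarithmically, and the exponent in the running time is not explicit. Finally, the proof uses independent coordinates and independent Gaussian columns, so structured operators and dependent priors need further ideas.

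## A Proof of Theorem 1

We apply Theorem 2 with $\mathcal I=[0,\sigma^{-2}]$. The *data* are $(M,A,L_0,\dots,L_J)$. Call $A$ good if $\|A\|\le2+\sqrt\alpha$, and call increment $k$ good if $|L_{k+1}-L_k|\le\sqrt\Delta\,d$. All of them are good with probability $1-e^{-\Omega(d)}$. Expectations below are restricted to good $A$.

**Step 1. Expand the likelihood ratios.** At level $k$, write $P=P_{k,0}$ and let $R=R_M$ be its resolvent. Define
$$F_k=\mathrm d\pi_{k+1}/\mathrm d\pi_k,\qquad u_k=RF_k,\qquad\tau=\sqrt\Delta\,d^2.$$
For a good increment, $|F_k-1|\le\tau$ and $|u_k-1|\le\tau$ everywhere.

Write $L_{k+1}-L_k=\Delta AX_0+\sqrt\Delta g_k$, where $g_k$ is standard Gaussian and independent of the past. Taylor expansion gives $F_k=1+\sqrt\Delta\langle g_k,A\tilde x\rangle$, up to a remainder whose supremum has second moment $O(\Delta^2d^4)$. So for any operator $0\preceq S\preceq I$ determined by the past,
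$$\mathbb E\,\pi_k[(F_k-1)S(F_k-1)]\lesssim\Delta\,\mathbb E\,\pi_k\langle\tilde x,S\tilde x\rangle+\Delta^2d^4.$$

Apply this with $S=R^2\preceq R$, and then with
$$S=MR(I-P)R=R-R^2\preceq2(R_M-R_{2M}).$$
The last expression telescopes when averaged over $\ell$. Theorem 2 yields
$$\sum_k\mathbb E\,\pi_k(u_k-1)^2\lesssim1,\qquad\mathbb E\sum_kM\,\pi_k[u_k(I-P)u_k]\lesssim\frac1{\log d}.\tag{7}$$
The first bound holds for each $M$. For the second, the grid depends on $\ell$, so we first replace each grid sum by an integral over precisions. This costs $O(\tau d)=O(1/d)$. Indeed, within one grid step the posteriors can be coupled to have density ratio $1+O(\tau)$, and the variational formula for $\pi\langle\tilde x,R_T\tilde x\rangle\le d$ then shows that it changes by $O(\tau d)$.

**Step 2. Construct kernels with exact marginals.** Fix a good increment and drop the index $k$ from $F$ and $u$. Define
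$$\nu_j=\Big(u+\frac jM(F-u)\Big)\pi_k,\qquad\mathfrak e_j(\mathrm dx,\mathrm dx')=\pi_{k,j}(\mathrm dx)P^\circ_{k,j}(x,\mathrm dx').$$
The measures $\mathfrak e_j$ are symmetric and within constant factors of one another. With $g=\mathrm d\nu_{j-1}/\mathrm d\pi_{k,j}$, set
$$b(x,x')=\frac{g(x')-g(x)+(u(x')-u(x))\,\mathrm d\mathfrak e_0/\mathrm d\mathfrak e_j}{2g(x)}.$$
Note that $|b|\lesssim\tau$. Let $\widetilde P_{k,j}$ move according to $\frac12(1+b)P^\circ_{k,j}$, and otherwise stay put. Started from $\nu_{j-1}$, its net inflow at $x'$ is
$$\frac12\int(u(x')-u(x))\,\mathfrak e_0(\mathrm dx,\mathrm dx')=(I-P)u(x')\,\pi_k(\mathrm dx')=\frac{(F-u)(x')}M\,\pi_k(\mathrm dx').$$
Hence $\nu_{j-1}\widetilde P_{k,j}=\nu_j$.

Both $g$ and $g^+=\mathrm d\nu_j/\mathrm d\pi_{k,j}$ equal $1+(1-j/M)(u-1)+O(\tau/M+\tau^2)$. The time reversal of $\widetilde P_{k,j}$ moves from $x'$ to $x$ with the factor $(1+b)g(x)/g^+(x')$ in place of $1+b$. Both factors are therefore
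$$1+O\big(|u(x')-u(x)|+\tau/M+\tau^2\big).$$
Use $\mathsf{KL}\le\chi^2$ and the laziness of $P_{k,j}$. The mean divergence of either kernel from $P_{k,j}$ is then at most
$$C\big(\pi_k[u(I-P)u]+\tau^2/M^2+\tau^4\big).\tag{8}$$
By (7) and the choices of $M$ and $J$, the expected sum of (8) over $k$ and $j$ is $O(1/\log d)$.

**Step 3. Compare path laws.** Given the data, let $\mathbb P$ be the law of one chain in Algorithm 1. Let $\mathbb Q$ be the law of the path obtained by drawing the endpoint from $\pi$ and applying the kernels $P_{k,j}$ in reverse order. By reversibility, $w=\mathrm d\mathbb Q/\mathrm d\mathbb P$ is proportional to the algorithm's weight.

Define a third process, which generates the data along with the path. At level $k$, suppose its state $x$ has conditional law $\pi_k$. Draw $x'\sim R(x,\cdot)$, generate the increment from $\mathcal N(\Delta Ax',\Delta I)$, and discard $x'$. Given $x$, the increment has density $u_k(x)$ relative to its predictive law. So the increment has the correct marginal, and $x$ now has conditional law $\nu_0$. Applying $\widetilde P_{k,1},\dots,\widetilde P_{k,M}$ brings this law to $\pi_{k+1}$. After a bad increment, use the algorithm's kernels and draw the remaining data from their predictive laws.

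The data have their true distribution. Let $\mathbb S$ be the conditional law of this path given the data. The forward chain rule, with (7) and (8), gives
$$\mathbb E\,\mathsf{KL}(\mathbb S\|\mathbb P)\lesssim1.\tag{9}$$
For good data, $\mathbb S$ is proportional to $p^{\otimes d}\prod_k\big(u_k\prod_j\widetilde P_{k,j}\big)$. By Step 2, it therefore has endpoint law $\pi$, and its backward kernels are the time reversals of $\widetilde P_{k,j}$. The backward chain rule and (8) give
$$\mathbb E\big[\mathbf 1_{\rm good}\,\mathsf{KL}(\mathbb S\|\mathbb Q)\big]\lesssim1/\log d.\tag{10}$$

**Step 4. Analyze resampling.** By Jensen's inequality, the selected path has density at least $dw/(w+d-1)$ with respect to $\mathbb P$. Its total-variation distance from $\mathbb Q$ is therefore at most $\mathbb P[w\min(1,w/d)]$.

The function $w\mapsto w\min(1,w/d)$ is $2$-Lipschitz. With $w'=\mathrm d\mathbb S/\mathrm d\mathbb P$, the distance is thus at most
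$$4\,\mathsf{TV}(\mathbb S,\mathbb Q)+d^{-1/2}+\mathbb S(w'>\sqrt d).$$
The last term is at most $2(\mathsf{KL}(\mathbb S\|\mathbb P)+1)/\log d$. Now apply (9), (10) and Pinsker's inequality. ∎

## B Proof of Theorem 2

The first inequality follows from (2) and $P^{2T}\preceq R_T$. We prove the second. All constants are uniform over $\beta\in\mathcal I$.

**Step 1. Define the slow projection.** Keep $n$ and $d$ fixed, and consider systems with $N$ coordinates, where $d/2-1\le N\le d$. In rescaled form, the observation is $y=BX+\varepsilon$. The columns of $B$ are $a_i/\sqrt n$, where $a_i\sim\mathcal N(0,\kappa I_n)$ and $\kappa=\beta n/d$. Then
$$\pi(\mathrm dx)\propto e^{-n|v(x)|^2/2}p^{\otimes N}(\mathrm dx),\qquad v(x)=(y-Bx)/\sqrt n.$$

Let $x^{i,t}$ be $x$ with coordinate $i$ replaced by $t$. Write $\nabla g=g(x^{i,t})-g(x)$, and set
$$\Gamma(g,h)(x)=\sum_i\int\langle\nabla g,\nabla h\rangle\,p(\mathrm dt),\qquad\Gamma(g)=\Gamma(g,g).$$
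For $0<\lambda\le d^{-2}$, let $Kg$ minimize $\pi[|g-u|^2+\Gamma(u)/\lambda]$ over $u$. Equivalently,
$$\pi\langle g-Kg,h\rangle=\lambda^{-1}\pi\Gamma(Kg,h)\qquad\text{for all }h.\tag{11}$$
The operator $K$ is the normalized resolvent of the reversible jump process with Dirichlet form $\pi\Gamma$. So it is a Markov kernel, and $0\preceq K\preceq I$. For Hilbert-space-valued $g$, put $\tilde g=g-\pi(g)$ and
$$\mathcal V(g)=\pi\langle\tilde g,K\tilde g\rangle,\qquad\mathcal D(g)=\lambda^{-1}\pi\Gamma(Kg)=\pi\langle g,(K-K^2)g\rangle.$$
The spectral theorem gives
$$\lambda\,\partial_\lambda\mathcal V(g)=\mathcal D(g).\tag{12}$$

As $\lambda\downarrow0$, we have $Kg\to\pi(g)$ and $\mathcal D(g)\to0$. A superscript $0$ denotes this limit. All estimates below pass to the limit by dominated convergence.

Let $\Lambda=1+\|B\|+|y|/\sqrt n$, so that $\sup_x|v(x)|\lesssim\Lambda$. The variable $\Lambda$ is bounded by a constant outside an event of probability $e^{-\Omega(d)}$. Moreover, $\mathbb Ee^{C\Lambda^2}\lesssim1$ for every fixed $C$. The posterior averages below, including $\mathcal D(g)\le\pi|g|^2$, are at most $e^{C\Lambda^2}$. We may therefore treat $\Lambda$ as bounded in inequalities, at an additive cost $O(1/d)$.

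**Step 2. State the main estimates.** Fix $\theta=1+48\alpha\max\mathcal I$, and define
$$\Psi(z)=\bigoplus_{k\ge0}\sqrt{\theta^k/k!}\;z^{\otimes k},\qquad\text{so that}\quad\langle\Psi(z),\Psi(z')\rangle=e^{\theta z\cdot z'}.$$
Put $e_*=\mathsf{mmse}(s_*)$ and $c_*=1/(1+\beta e_*)$, so that $s_*=\alpha\beta c_*$. We use the functions
$$m=Kv,\qquad S=K(vv^\top),\qquad\hat c=v\cdot m,\qquad\hat e=x\cdot(x-Kx)/N,$$
and the quantities
$$\begin{aligned}
U_N&=\mathbb E\mathcal V(v),&V_N&=\mathbb E\mathcal V(x)/N,\\
W_N&=\mathbb E\mathcal V(\Psi(v))+V_N,&D_N&=\mathbb E\mathcal D(\Psi(v))+\mathbb E\mathcal D(x)/N,\\
\Theta_N&=\mathbb E\pi\big(|S|^2-|m|^4\big),&Q_N&=\mathbb E\pi\big(|m|^2-c_*\big)^2.
\end{aligned}$$
For two independent draws from $K(x,\cdot)$, the residual overlap $v^1\cdot v^2$ has mean $|m|^2$ and variance $|S|^2-|m|^4$. Thus $\Theta_N$ measures its fluctuation within a region, and $Q_N$ measures the deviation of its mean from $c_*$.

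Finally, set $\epsilon_N=(d-N+1)/d$ and
$$\mathcal E_N=\Theta_N+Q_N+\Theta_N^0+Q_N^0+D_N+\epsilon_N.$$
The following four lemmas are proved in Appendix C.

**Lemma 1 (overlap concentration).** *We have*
$$\Theta_N\lesssim D_N+1/d+\sqrt{Q_N/d},\qquad\mathbb E\pi(\hat c-|m|^2)^2\lesssim\Theta_N+D_N+1/d.$$

Fix a coordinate $i$. The *cavity system* has matrix $B_{-i}$ and observation $B_{-i}X_{-i}+\varepsilon$. It has $N-1$ coordinates and is independent of $(a_i,X_i)$. Its objects carry a superscript $-$. For $z\in\mathbb R^n$, define
$$\mu_i(z)=\mu\big(\kappa|z|^2X_i+a_i\cdot z,\ \kappa|z|^2\big).$$

**Lemma 2 (cavity equation).** *With $K$ evaluated at $X$ and $K^-$ evaluated at $X_{-i}$,*
$$\mathbb E|m-m^-|^2+\mathbb E\big(Kx_i-\mu_i(m^-)\big)^2\lesssim\Theta_{N-1}+D_{N-1}+D_N+1/d.$$

**Lemma 3 (fixed point).** *We have*
$$Q_N+\mathbb E\pi(\hat c-c_*)^2+\mathbb E\pi(\hat e-e_*)^2\lesssim\Theta_N+\Theta_{N-1}+D_N+D_{N-1}+\epsilon_N.$$

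**Lemma 4 (contraction).** *For every fixed $\zeta>0$,*
$$\begin{aligned}
U_N&\le\beta c_*^2V_N+C(\mathcal E_N+\mathcal E_{N-1}),\\
V_N&\le(1+\zeta)\alpha\beta|\mathsf{mmse}'(s_*)|\,U_{N-1}+C_\zeta(\mathcal E_N+\mathcal E_{N-1}).
\end{aligned}$$

**Step 3. Derive a differential inequality.** The product of the two coefficients in Lemma 4 is $(1+\zeta)\varrho$. Uniqueness makes $s_*$ continuous on $\mathcal I$. We can therefore choose $\zeta$ and $\gamma$ with $(1+\zeta)\max_{\mathcal I}\varrho<\gamma<1$.

For a bounded nonnegative sequence, write $[Z]=\sum_{N=\lceil d/2\rceil}^d\gamma^{d-N}Z_N$. Replacing $Z_N$ by $Z_{N-1}$ gives at most $[Z]/\gamma+O(1/d)$. Also, $[\epsilon]\lesssim1/d$.

Lemmas 1 and 3 give $[Q]+[\Theta]\lesssim[D]+1/d+\sqrt{[Q]/d}$. Absorb the square root, and use the resulting bound also at $\lambda=0$. This gives $[\mathcal E]\lesssim[D]+1/d$. Lemma 4 then yields
$$[U]+[V]\lesssim[D]+1/d.$$

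Next, write
$$\mathcal V(\Psi(v))=\pi|K\Psi(v)|^2-|\pi\Psi(v)|^2+\mathcal D(\Psi(v)).$$
The first two terms are averages of $e^{\theta v^1\cdot v^2}$. Expand this exponential around $c_*$. The linear terms differ by a constant times $\pi|m|^2-|m^0|^2\le\mathcal V(v)$. The expected remainders are $O(\mathcal E_N)$. Hence $W_N\lesssim U_N+V_N+\mathcal E_N$.

Combining these bounds with (12), we obtain
$$[W]\le C\big(\lambda\,\partial_\lambda[W]+1/d\big),\qquad0<\lambda\le d^{-2}.$$
So $\lambda^{-1/C}([W]-C/d)$ is nondecreasing in $\lambda$, and $[W]\lesssim1/d+(\lambda d^2)^{1/C}$. Taking $\lambda=d^{-C-2}$ and $N=d$ gives
$$\mathbb E\mathcal V(x)\lesssim1.\tag{13}$$

**Step 4. Return to the Gibbs kernel.** Let $u=R_T\tilde x$, whose coordinates are bounded by $2$. The variational definition of $K$ gives
$$\pi\langle\tilde x,R_T\tilde x\rangle\le\mathcal V(x)+\lambda^{-1}\pi\Gamma(u)-T\pi\langle u,(I-P)u\rangle.$$
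The conditional law of coordinate $i$ has density at least $\exp(-4|a_i\cdot v|-2|a_i|^2/n)$ with respect to $p$. By (2), $v$ is distributed as $\varepsilon/\sqrt n$, independently of $a_i$. So all these densities exceed $d^{-6}$, outside a set of $\mathbb E\pi$-measure $d^{-\omega(1)}$. Hence
$$\mathbb E\pi\Gamma(u)\le4d^7\,\mathbb E\pi\langle u,(I-P)u\rangle+d^{-\omega(1)}.$$
For $T\ge4d^7/\lambda$, the theorem follows from (13). ∎

## C Proof of auxiliary lemmas

### C.1 Preliminaries

Let $\varpi$ be the standard Gaussian density of $y-Bx$. For scalar functions $g,h$, set $\mathcal F(g,h)=\int gKh\,\varpi\,\mathrm dp^{\otimes N}$. Then $\mathbb E\pi(gKh)=\mathbb E_B\int\mathcal F(g,h)\,\mathrm dy$, and
$$\mathcal F(g,g)=\max_u\int\big(2gu-u^2-\Gamma(u)/\lambda\big)\varpi\,\mathrm dp^{\otimes N}.$$
The form $\Gamma$ does not depend on $(B,y)$. Differentiate this coercive quadratic problem in any entry of $B$ or $y$, and polarize. This gives
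$$\mathcal F(g,h)'=\int\Big\{g'Kh+gKh'+(\log\varpi)'\big[gKh+hKg-KgKh-\Gamma(Kg,Kh)/\lambda\big]\Big\}\varpi\,\mathrm dp^{\otimes N}.\tag{14}$$
Gaussian decay justifies the integrations by parts below.

### C.2 Proof of Lemma 1

Apply (14) to $\partial/\partial y_k$, with $g=v_l$ and $h=v_lv_k$. Integrate over $y$ and sum over $k,l$. Since $\partial_{y_k}\log\varpi=-\sqrt n\,v_k$, we obtain
$$\frac1n\mathbb E\pi\big[\operatorname{tr}S+(n+1)\hat c\big]=\mathbb E\pi\Big[v^\top Sv+|v|^2\hat c-m^\top Sv-\lambda^{-1}\sum_{k,l}v_k\Gamma(m_l,S_{lk})\Big].$$
The last term contributes $O(D_N+1/d)$.

By (11), whenever $v$ or $vv^\top$ is paired with a polynomial in $(m,S)$, it can be replaced by $m$ or $S$ at the same cost. Hence
$$\mathbb E\pi\big(|S|^2-m^\top Sm\big)=\mathbb E\pi\big[(1-|v|^2)(\hat c-c_*)\big]+O(D_N+1/d).\tag{15}$$
Here we used that, by (2), $|v|^2$ has mean $1$ and variance $2/n$. The same replacement gives
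$$\mathbb E\pi(\hat c-|m|^2)^2=\mathbb E\pi\big(m^\top Sm-|m|^4\big)+O(D_N+1/d).$$

Let $\Sigma=S-mm^\top\succeq0$. Then
$$|S|^2-|m|^4=|\Sigma|^2+2m^\top\Sigma m,\qquad|S|^2-m^\top Sm=|\Sigma|^2+m^\top\Sigma m.$$
This proves the second claim, and shows that the left side of (15) is at least $\Theta_N/2$. Cauchy–Schwarz now gives
$$\Theta_N\lesssim D_N+1/d+\sqrt{(Q_N+\Theta_N+D_N)/d},$$
which implies the first claim. ∎

### C.3 Proof of Lemma 2

Write $x=(t,\omega)$, where $t$ is coordinate $i$. Put $a=a_i$, $\delta=t-X_i$ and $\nu=p\otimes\pi^-$. Then $v=v^--\delta a/n$, and $\mathrm d\pi/\mathrm d\nu=f/Z$, where
$$f=\exp\big(\delta\,a\cdot v^--\delta^2|a|^2/(2n)\big),\qquad Z=\nu(f).$$
Define
$$\varphi(z)=e^{\delta a\cdot z-\kappa\delta^2|z|^2/2},\qquad\Phi(z)=(1,z)\varphi(z),\qquad\chi(\omega)=\Big(\int\varphi(m^-)\,p(\mathrm dt)\Big)^{-1}.$$
The function $q=\chi\varphi(m^-)$ is a probability density in $t$ with respect to $p$, and its mean is $\mu_i(m^-)$. Set
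$$g=(t,v),\qquad u(\omega)=(\mu_i(m^-),m^-),\qquad w=(w_1,w_2)=Kg-u.$$
We work on the event where $\sup|v^-|$ and $|a|/\sqrt n$ are bounded, so that $g,u,w$ are bounded. The restriction on $a$ is dropped when we bound moments of nonnegative quantities.

**Step 1. Gaussian estimates.** Let $\|\cdot\|_a$ denote the $L^4$ norm in $a$, with everything else fixed. The variables $f$, $1/f$, $Z$ and $\chi$ have bounded moments in $a$ of every fixed order. For any signed measure $\varsigma$ of bounded support,
$$\Big\|\int\Phi\,\mathrm d\varsigma\Big\|_a\lesssim\Big|\int\Psi\,\mathrm d\varsigma\Big|.\tag{16}$$
To see this, expand $\varphi$ in Hermite polynomials of $a$, and put $T_k=\int z^{\otimes k}\mathrm d\varsigma$. By Gaussian hypercontractivity, the $L^4$ norm of a degree-$k$ term is at most $3^{k/2}$ times its $L^2$ norm. So the left side of (16) is at most
$$\sum_k\frac{(12\kappa)^{k/2}}{\sqrt{k!}}\big(|T_k|+|T_{k+1}|\big).$$
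Now use $|T_k|\le\sqrt{k!/\theta^k}\,|\int\Psi\,\mathrm d\varsigma|$ and $\theta\ge48\kappa$.

Write $\bar\Phi=K^-\Phi(v^-)$ and $\bar\Psi=K^-\Psi(v^-)$. Along any edge in $\omega$,
$$\|\nabla\bar\Phi\|_a+\|\nabla\chi\|_a+\|\nabla u\|_a\lesssim|\nabla\bar\Psi|.\tag{17}$$
The first term is bounded by (16). For the others, note that $\chi$ and $u$ are smooth functions of $(a\cdot m^-,m^-)$, with derivatives at most $Ce^{C|a\cdot m^-|}$.

Let $v^1,v^2$ be independent residuals drawn from $K^-(\omega,\cdot)$. By Jensen's inequality,
$$|\bar\Psi-\Psi(m^-)|^2\le\mathbb Ee^{\theta v^1\cdot v^2}-e^{\theta|m^-|^2}\lesssim\operatorname{Var}(v^1\cdot v^2).$$
Also, $|a|^2/n-\kappa$ and $|v^-|^2-1$ have moments of order $d^{-1/2}$. With (16), this gives
$$\mathbb E\nu\big[\|\bar\Phi-\Phi(m^-)\|_a^2+\|f-\varphi(v^-)\|_a^2\big]\lesssim\Theta_{N-1}+1/d.\tag{18}$$
Finally, exchangeability of the coordinates gives
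$$\lambda^{-1}\mathbb E\nu\big[(f/Z)\Gamma(Kg)\big]=\mathbb E\mathcal D(g)\le D_N.\tag{19}$$

**Step 2. Test the full equation.** Equation (11), with test function $\chi w$, reads
$$\nu\big[f\chi\langle g-Kg,w\rangle\big]=\lambda^{-1}\nu\big[f\,\Gamma(Kg,\chi w)\big].$$
Let $\chi'$ be the value of $\chi$ at the other end of an edge. Then $\nabla(\chi w)=\chi'(\nabla Kg-\nabla u)+w\nabla\chi$, so
$$f\langle\nabla Kg,\nabla(\chi w)\rangle\ge-\tfrac14f\chi'|\nabla u|^2-C(f/Z)|\nabla Kg|^2-CfZ|\nabla\chi|^2.$$
By (17), (19) and Hölder's inequality in $a$,
$$\mathbb E\nu\big[f\chi\langle g-Kg,w\rangle\big]\ge-C(D_N+D_{N-1}).\tag{20}$$

**Step 3. Average with the cavity equation.** Define
$$\psi=\big((t-Kx_i)w_1-\langle Kv,w_2\rangle,\ w_2\big).$$
Then $|\psi|\lesssim|w|$, and $|\nabla\psi|\lesssim|\nabla Kg|+|\nabla u|$ along edges in $\omega$. Moreover,
$$f\langle g-Kg,w\rangle=\langle\Phi(v^-),\psi\rangle+O\big(|w|\,(|f-\varphi(v^-)|+f|a|/n)\big).$$
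For each fixed $t$, apply (11) in the cavity system. This gives
$$\nu[\chi\langle\Phi(v^-),\psi\rangle]=\nu[\chi\langle\Phi(m^-),\psi\rangle]+\nu[\chi\langle\bar\Phi-\Phi(m^-),\psi\rangle]+\lambda^{-1}\nu\Gamma^-(\bar\Phi,\chi\psi).$$

The first term on the right equals $\nu[q((t-\mu_i(m^-))w_1-|w|^2)]$. The second is controlled by (18). For the third, use
$$\chi'|\nabla\bar\Phi||\nabla Kg|\le(f/Z)|\nabla Kg|^2+(Z/f)\chi'^2|\nabla\bar\Phi|^2.$$
Together with (17) and (19), this shows that its expectation is $O(D_N+D_{N-1})$. Combining with (20),
$$\mathbb E\nu[q|w|^2]\le\mathbb E\nu[q(t-\mu_i(m^-))w_1]+C(D_N+D_{N-1})+C\sqrt{(\Theta_{N-1}+1/d)\,\mathbb E\nu|w|^2}.\tag{21}$$

**Step 4. Remove the dependence on $t$.** Put $w_*(\omega)=w(X_i,\omega)$. By (2),
$$\mathbb E\nu|w-w_*|^2\le\mathbb E\pi\Gamma(Kg)\lesssim\lambda\le d^{-2}.$$
So replacing $w$ by $w_*$ in (21) costs $O(1/d)$. The first term on the right then vanishes on integrating over $t$. The left side becomes $\mathbb E\pi^-|w_*|^2$, which is the quantity in the lemma. Absorbing the square root completes the proof. ∎

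### C.4 Proof of Lemma 3

Evaluate all functions at $X$, so that $v=\varepsilon/\sqrt n$. Let $r$ denote the right side of Lemma 3. Let $\mathbb E_i$ integrate over $(a_i,X_i)$, with $\varepsilon$ and the other pairs fixed, and put $m_i=\mathbb E_im$. Since $m^-$ does not depend on $(a_i,X_i)$, Lemma 2 gives
$$\mathbb E|m-m_i|^2+\mathbb E(Kx_i-\mu_i(m_i))^2\lesssim r.$$

Let $z_i$ be either $-X_i$ or $a_i\cdot v$, and set $T_i=z_i(\mu_i(m_i)-X_i)$. Under $\mathbb E_i$, the variable $\mu_i(m_i)$ is the exact posterior mean in a scalar channel of precision $\kappa|m_i|^2$. In the two cases, respectively,
$$\mathbb E_iT_i=\mathsf{mmse}(\kappa|m_i|^2),\qquad\mathbb E_iT_i=\kappa(v\cdot m_i)\,\mathsf{mmse}(\kappa|m_i|^2).$$
The second identity uses Gaussian integration by parts.

Put $\tilde T_i=(I-\mathbb E_i)T_i$. The projections $\mathbb E_i$ commute, so for $i\ne j$,
$$|\mathbb E\tilde T_i\tilde T_j|\le\|(I-\mathbb E_j)T_i\|_2\,\|(I-\mathbb E_i)T_j\|_2\lesssim r.$$
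For the last bound, replace $m_i$ by $\mathbb E_jm_i$ in $T_i$, and use $\mathbb E|m_i-\mathbb E_jm_i|^2\le\mathbb E|m-m_j|^2$. Hence $N^{-1}\sum_i\tilde T_i$ has second moment $O(r)$. Since $N^{-1}\sum_iz_i^2$ is bounded when $\Lambda$ is, we may also replace $\mu_i(m_i)$ by $Kx_i$ in the average of the $T_i$.

Now use the exact identity
$$|v|^2-\hat c=\frac1n\sum_i(a_i\cdot v)(Kx_i-X_i).$$
Up to errors of $L^2$ norm $O(\sqrt r)$, we obtain
$$\hat e=\mathsf{mmse}(\alpha\beta|m|^2),\qquad1-\hat c=\beta\hat c\,\mathsf{mmse}(\alpha\beta|m|^2).$$
By Lemma 1, $\hat c=|m|^2$ to the same accuracy. Therefore $\mathbb E\,G(|m|^2)^2\lesssim r$, where
$$G(c)=c+\beta c\,\mathsf{mmse}(\alpha\beta c)-1.$$

Regularity says that $c_*$ is the only zero of $G$ on $[0,\infty)$, and that $G'(c_*)=(1-\varrho)/c_*>0$. Also, $G(c)\ge c-1$. By compactness, $|G(c)|\gtrsim|c-c_*|$ uniformly over $\mathcal I$. All three bounds follow. ∎

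### C.5 Proof of Lemma 4

Write $r=\mathcal E_N+\mathcal E_{N-1}$.

**The first inequality.** Integrate by parts in $B_{ki}$ at fixed $y$, using (14) with $g=v_k$ and $h=x_i$. The derivatives are $\partial v_k=-x_i/\sqrt n$ and $\partial\log\varpi=\sqrt n\,v_kx_i$. Summing over $k$ and $i$ gives
$$\frac{\mathbb E\pi[v\cdot BKx]}{\sqrt n}=\frac\beta d\,\mathbb E\pi\big[(|v|^2-1)\,x\cdot Kx+\hat c\,x\cdot(x-Kx)\big]+O(D_N+1/d).$$
By (2), both $v\cdot Bx$ and $(|v|^2-1)|x|^2$ have mean zero. Consequently,
$$1-\mathbb E\pi\hat c=\beta\,\mathbb E\pi\big[(\hat c+1-|v|^2)\hat e\big]+O(r).$$

Expand around $(c_*,e_*)$, using Lemma 3 and $1-c_*=\beta c_*e_*$. This gives
$$\mathbb E\pi\hat c-c_*=-\beta c_*^2(\mathbb E\pi\hat e-e_*)+O(r).$$
Subtract the same relation at $\lambda=0$. Since $U_N=\mathbb E\pi(\hat c-\hat c^0)$ and $V_N=\mathbb E\pi(\hat e^0-\hat e)$, the first inequality follows.

**The second inequality.** In the cavity system, put $\bar m=\pi^-(v^-)$ and $\tilde m=m^--\bar m$. Since $K^-$ is a contraction,
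$$\mathbb E|\tilde m|^2\le U_{N-1},\qquad\mathbb E(\tilde m\cdot\bar m)^2\le\Theta^0_{N-1}.$$
The identity $|\tilde m|^2=|m^-|^2-|\bar m|^2-2\tilde m\cdot\bar m$ then gives $\mathbb E|\tilde m|^4\lesssim r$.

Apply Lemma 2 at $\lambda$ and at $0$. Replace both scalar precisions by $s_*$, at a cost controlled by $Q_{N-1}+Q_{N-1}^0+1/d$. Put $h=s_*X_i+a_i\cdot\bar m$. Taylor expansion gives
$$Kx_i-\pi(x_i)=\partial_h\mu(h,s_*)\,a_i\cdot\tilde m,$$
up to an error of $L^2$ norm $O(\sqrt r)$.

Two Gaussian integrations by parts yield
$$\mathbb E_i\big[(\partial_h\mu)^2(a_i\cdot\tilde m)^2\big]=\kappa|\tilde m|^2\,\mathbb E_i(\partial_h\mu)^2+O\big((\tilde m\cdot\bar m)^2\big).$$
Moreover,
$$\mathbb E_i(\partial_h\mu)^2=|\mathsf{mmse}'(s_*)|+O\big(\big||\bar m|^2-c_*\big|+1/d\big).$$
The error terms have total expectation $O(r)$. Therefore
$$\mathbb E(Kx_i-\pi(x_i))^2\le(1+\zeta)\alpha\beta|\mathsf{mmse}'(s_*)|\,U_{N-1}+C_\zeta r.$$
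The left side equals $V_N-\mathbb E\mathcal D(x)/N$, which completes the proof. ∎

## References

- Bruna, J. and Han, J. (2024). Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.
- Cui, H., Yu, Z. and Liu, J. (2024). Sampling from the random linear model via stochastic localization up to the AMP threshold. Preprint.
- El Alaoui, A., Montanari, A. and Sellke, M. (2022). Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*.
- Fan, Z., Ko, J., Loureiro, B., Lu, Y. M. and Shen, Y. (2025). Dynamical mean-field analysis of adaptive Langevin diffusions: Replica-symmetric fixed point and empirical Bayes. Preprint.
- Ghio, D., Dandi, Y., Krzakala, F. and Zdeborová, L. (2024). Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*.
- Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*.
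- Guo, W., Tao, M. and Chen, Y. (2025). Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*.
- Gupta, S., Jalal, A., Parulekar, A., Price, E. and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.
- Huang, B., Mohanty, S., Rajaraman, A. and Wu, D. X. (2025). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC*.
- Huang, B., Montanari, A. and Pham, H. T. (2024). Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. Preprint.
- Jiao, Y., Li, N., Cai, C., Chen, Y. and Li, G. (2026). Provable diffusion-based posterior sampling for linear inverse problems via DDIM. arXiv:2607.19333.
- Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*
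- Krzakala, F., Mézard, M., Sausset, F., Sun, Y. and Zdeborová, L. (2012). Probabilistic reconstruction in compressed sensing: Algorithms, phase diagrams, and threshold achieving matrices. *J. Stat. Mech.*
- Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.
- Lee, I., Xu, X. and Chi, Y. (2026). Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.
- Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. *FOCS*.
- Montanari, A. and Wu, Y. (2023). Posterior sampling in high dimension via diffusion processes. Preprint.
- Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. Preprint.
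- Neal, R. M. (2001). Annealed importance sampling. *Statistics and Computing*.
- Talagrand, M. (2011). *Mean Field Models for Spin Glasses*. Springer.
- Xun, Z., Gupta, S. and Price, E. (2025). Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324.
- Zdeborová, L. and Krzakala, F. (2016). Statistical physics of inference: Thresholds and algorithms. *Advances in Physics*.
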